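# A short proof of the Bonnans–Ioffe theorem on quadratic growth for non isolated minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a maximum of finitely many $C^2$ functions on $\mathbb R^q$, and let $S$ be a compact set of stationary points on which $f$ is constant. Bonnans and Ioffe's theorem says that their general second order sufficient condition implies quadratic growth of $f$ near $S$, and that the converse holds under a transversality condition. We give a direct proof, in which the required multiplier comes from one minimization of $f$ plus a multiple of a norm. The same two lemmas yield short proofs of their two companion theorems.

**Keywords** Quadratic growth, optimality conditions, approximate multipliers, transversality, critical cone.

## 1 Introduction

When the solutions of a minimization problem form a set $S$ with non isolated points, the natural substitute for a nondegenerate minimum is the estimate

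$$f(x)\ge c_0+\beta\,\operatorname{dist}^2(S,x)\quad\text{near } S. \tag{1.1}$$

For a maximum of finitely many $C^2$ functions and compact $S$, Bonnans and Ioffe [1] characterized (1.1), under a transversality assumption, by a condition on the second order expansion of the Lagrangian. They also gave a sufficient condition and a necessary condition in terms of critical directions. Other criteria for (1.1) are in [2, §3.5], [8], [9]. We know of no proof of the characterization besides that of Bonnans and Ioffe. All our references to [1] are to the 1993 report; we have not compared it with the text of the journal version.

The difficulty is to find, for $x$ near $S$, a multiplier whose Lagrangian is large at $x$ and has small gradient at a nearby point of $S$. We minimize $f+\delta\|\cdot-x\|$. The first order condition at the minimizer $y$ gives both the large value and the small gradient, with no cases, second derivatives or transversality. Transversality is then used only to find a nearby point of $S$ at which the functions active at $y$ are still active.

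Perturbation by a norm is the device of Ekeland's principle [5], in the elementary form of Hiriart-Urruty [6]. Ekeland's principle is used to derive quadratic growth from subregularity in [4, §4], and a norm penalty dual to approximate multipliers appears in [7]. From [1] we keep the Taylor argument for the easy implication and two geometric ideas. One is to choose between a nearest point of $S$ and a fixed base point (our Lemma 2 is a variant of their Lemma 1). The other is to slide the nearest point towards the base point. No result of [1] is assumed.

## 2 The main results. Statements and discussions

### 2.1 Notation and terminology

Let $f=\max_{1\le i\le m}f_i$, with $f_i:\mathbb R^q\to\mathbb R$ of class $C^2$. The **active set**, the **Lagrangian** and the **critical cone** are

$$I(x)=\{i: f_i(x)=f(x)\},\qquad \mathcal L(\lambda,x)=\sum_i\lambda_if_i(x),$$

$$C(x)=\{h:\nabla f_i(x)h\le0\ \ \forall i\in I(x)\}.$$

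Let $\Delta(x)$ be the set of $\lambda\in\mathbb R^m_+$ with $\sum\lambda_i=1$ and $\lambda_i=0$ for $i\notin I(x)$. The sets of **$\delta$-multipliers** and of **multipliers** are

$$\Omega_\delta(x)=\{\lambda\in\Delta(x):\|\mathcal L_x(\lambda,x)\|\le\delta\},\qquad \Omega(x)=\Omega_0(x).$$

A point $x$ is **stationary** if $\Omega(x)\neq\emptyset$.

Throughout, **$S$ is a nonempty compact set of stationary points on which $f$ equals a constant $c_0$.** Subtracting $c_0$ from every $f_i$, we assume $c_0=0$. We write $d(x)=\operatorname{dist}(S,x)$, and $T_D(a)=\limsup_{t\downarrow0}t^{-1}(D-a)$ for the contingent cone.

**Definition 1** A *regular projection* is a map $\pi$ from a neighborhood of $S$ to $S$ with $\|x-\pi(x)\|\le Kd(x)$ for some constant $K$. As in [1], continuity is not required.

**Definition 2** Sets $D$ and $E$ are *transversal* at $a\in D\cap E$ if $T_D(a)\cap T_E(a)=\{0\}$.

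**Definition 3** $S$ is *nice* if each $a\in S$ has a neighborhood $W$ such that $S\cap W$ is a finite union of relatively closed sets, pairwise transversal at $a$, whose images under one $C^1$ diffeomorphism of $W$ are convex. These sets are the *components* of $S$ at $a$.

### 2.2 The basic properties

The **quadratic growth condition** is:

(QGC) there is $\beta>0$ such that $f(x)\ge\beta d(x)^2$ on a neighborhood of $S$.

The **general second order sufficient condition** is:

(GSO) for each $\delta>0$ there are a neighborhood $U$ of $S$, a regular projection $\pi:U\to S$ and $\alpha>0$ such that, for $x\in U\setminus S$ and $h=x-\pi(x)$,

$$\max_{\lambda\in\Omega_\delta(\pi(x))}\Big[\mathcal L_x(\lambda,\pi(x))h+\tfrac12\mathcal L_{xx}(\lambda,\pi(x))(h,h)\Big]\ge\alpha\|h\|^2. \tag{2.1}$$

The **transversality condition** on a set $D\subset S$ requires, at every $a\in D$:

(TC) for each $i\in I(a)$, either $i\in I(p)$ for all $p\in D$ near $a$, or $D$ and $\{f_i=0\}$ are transversal at $a$.

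### 2.3 The theorems

The numbering follows [1]. The first theorem is the main one.

**Theorem 1** *(GSO) implies (QGC). If (TC) holds on $S$, then (QGC) implies (GSO).*

**Theorem 2** *(GSO) holds provided that*

(i) *$S$ is nice;*

(ii) *(TC) holds on every component of $S$;*

(iii) *for all $a\in S$ and $h\in C(a)\setminus T_S(a)$, with $u=a$ allowed in the limit,*

$$\liminf_{u\to a,\ u\in S}\ \max_{\lambda\in\Omega(u)}\mathcal L_{xx}(\lambda,u)(h,h)>0. \tag{2.2}$$

**Theorem 3** *If (QGC) holds with constant $\beta$, then for all $a\in S$ and $h\in C(a)$,*

$$\max_{\lambda\in\Omega(a)}\mathcal L_{xx}(\lambda,a)(h,h)\ge2\beta\operatorname{dist}^2(T_S(a),h).$$

### 2.4 Comments

**2.4.1** In [1, §3.1.3] the converse in Theorem 1 is argued by contradiction, and a $\delta$-multiplier is obtained by scaling down an element of $\Delta(u)$. Scaling destroys the normalization $\sum\lambda_i=1$, so that step needs a further argument. Lemma 1 below produces a normalized multiplier directly. Our proof also shows that $\alpha$ and the constant of the projection can be taken independent of $\delta$.

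**2.4.2** Formula (2.3) of [1] has the multipliers at the limit point, $\Omega(a)$, where (2.2) has $\Omega(u)$. This is a misprint: the proof and the discussion there use $\Omega(u)$, and with $\Omega(a)$ the statement is false. To see this, take

$$f(\xi,\eta)=\max\{\eta(\eta+\xi^2),\,-\eta(\eta+\xi^2),\,\xi-1,\,-\xi-1\},\qquad S=[-1,1]\times\{0\}.$$

Here (i) and (ii) hold, and $C(a)=T_S(a)$ for $a\ne0$. For $\lambda=(1,0,0,0)\in\Omega(0)$ and $h\notin T_S(0)$ we have $\mathcal L_{xx}(\lambda,u)(h,h)\to2h_2^2>0$ as $u\to0$. Yet $f$ vanishes on the parabola $\eta=-\xi^2$ near $0$, so (QGC) and (GSO) fail.

**2.4.3** For Theorem 2 we need only verify (QGC), so $\delta$-multipliers do not reappear. The explicit formula (3.6) replaces Lemma 2 of [1] and its chain of estimates.

Theorem 3 is derived in [1], with $\beta$ in place of $2\beta$, from a formula for second order epi-derivatives. Here it is a limiting case of Lemma 1. Related estimates with the factor $2$ appear in [8, §3].

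## 3 Proofs of the Theorems

Beyond calculus and elementary convexity we use only the standard first order condition [3, §2.3]: *if $\varphi$ is a finite convex function and $y$ is a local minimizer of $f+\varphi$, then $-\mathcal L_x(\lambda,y)\in\partial\varphi(y)$ for some $\lambda\in\Delta(y)$.*

For $u\in S$ and $\lambda\in\Delta(u)$ we have $\mathcal L(\lambda,u)=0$. Hence, by Taylor's formula,

$$f(u+h)\ \ge\ \mathcal L(\lambda,u+h)=\mathcal L_x(\lambda,u)h+\tfrac12\mathcal L_{xx}(\lambda,u)(h,h)+o(\|h\|^2). \tag{3.1}$$

The remainder is uniform in $u$ and $\lambda$ because $S$ is compact.

### 3.1 Proof of Theorem 1

**3.1.1. (GSO) $\Rightarrow$ (QGC).** Fix any $\delta$. As $d(x)\to0$ we have $h=x-\pi(x)\to0$. So (2.1) and (3.1) give $f(x)\ge\frac\alpha2\|h\|^2\ge\frac\alpha2d(x)^2$ near $S$.

**3.1.2. Construction of the multiplier**

**Lemma 1** *Assume (QGC) with constant $\beta$, and let $\delta>0$. For every $x$ close enough to $S$ there are a point $y$ and $\lambda\in\Omega_\delta(y)$ with*

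$$\|x-y\|\le d(x),\qquad \mathcal L(\lambda,x)\ge\beta d(x)^2.$$

**Proof** For $x\in S$ take $y=x$ and $\lambda\in\Omega(x)$. Otherwise let $B$ be the closed ball of radius $2d(x)$ about $x$. If $d(x)$ is small enough, then $4\beta d(x)\le\delta$, the growth inequality holds on $B$, and each $\nabla f_i$ varies by at most $\delta/2$ on $B$.

Let $y$ minimize $f+\delta\|\cdot-x\|$ over $B$, and put $r=\|x-y\|$. Comparison with a point of $S$ nearest to $x$ gives $f(y)+\delta r\le\delta d(x)$. Since $f(y)\ge0$, we get $r\le d(x)$, so $y$ is interior to $B$. The first order condition gives $\lambda\in\Delta(y)$ with

$$\|\mathcal L_x(\lambda,y)\|\le\delta,\qquad \mathcal L_x(\lambda,y)(x-y)=\delta r.$$

Now $\mathcal L(\lambda,y)=f(y)$ and $d(y)\ge d(x)-r\ge0$. By the mean value theorem,

$$\mathcal L(\lambda,x)\ \ge\ f(y)+\tfrac12\delta r\ \ge\ \beta(d(x)-r)^2+2\beta d(x)\,r\ \ge\ \beta d(x)^2.\qquad\square$$

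**3.1.3. The use of (TC)**

**Lemma 2** *Let $a\in S$. Suppose that near $a$ the set $S$ is a finite union of subsets $D\ni a$, each satisfying (TC) at $a$. Then there is $K\ge1$ such that, for all $i$ and all $p\in S$ and $y\in\mathbb R^q$ near $a$,*

$$f_i(p)<0\le f_i(y)\quad\Longrightarrow\quad\|y-a\|\le K\|y-p\|. \tag{3.2}$$

**Proof** It suffices to treat one index $i$ and points $p$ of one set $D$. If $i\notin I(a)$, or if $f_i$ vanishes on $D$ near $a$, the premise never holds near $a$.

Otherwise $D$ and $\{f_i=0\}$ are transversal at $a$. Then there is $K\ge1$ such that $\|z-a\|\le K\operatorname{dist}(D,z)$ for all zeros $z$ of $f_i$ near $a$. If not, there would be zeros $z_n\to a$ with $\|z_n-a\|>n\operatorname{dist}(D,z_n)$, and a limit point of $(z_n-a)/\|z_n-a\|$ would lie in both contingent cones.

Under the premise, $f_i$ has a zero $z$ on the segment $[p,y]$. Hence

$$\|y-a\|\le\|y-z\|+K\|z-p\|\le K\|y-p\|.\qquad\square$$

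**3.1.4. (QGC) & (TC) $\Rightarrow$ (GSO).** We use (TC) only through (3.2). First, there is $K\ge1$ such that every $y$ near $S$ admits $u\in S$ with

$$I(y)\subset I(u),\qquad\|y-u\|\le Kd(y). \tag{3.3}$$

By compactness it is enough to check this for $y$ near a given $a\in S$, where $I(y)\subset I(a)$ by continuity. Let $p\in S$ be nearest to $y$; it is also near $a$. If $I(y)\subset I(p)$, take $u=p$. If not, some $i$ has $f_i(p)<0\le f(y)=f_i(y)$, and by (3.2) we can take $u=a$.

Now fix $\delta>0$. For $x\notin S$ near $S$, take $y$ and $\lambda\in\Omega_{\delta/2}(y)$ from Lemma 1, then $u$ from (3.3), and set $\pi(x)=u$. On $S$ let $\pi$ be the identity. Since $d(y)\le2d(x)$,

$$\|y-u\|\le2Kd(x),\qquad\|x-u\|\le3Kd(x).$$

The second bound shows that $\pi$ is a regular projection. The first, together with $I(y)\subset I(u)$ and the uniform continuity of the gradients near $S$, gives $\lambda\in\Omega_\delta(u)$ when $d(x)$ is small. Finally, for $h=x-u$ and small $d(x)$, Lemma 1 and (3.1) give

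$$\mathcal L_x(\lambda,u)h+\tfrac12\mathcal L_{xx}(\lambda,u)(h,h)\ \ge\ \beta d(x)^2-o(\|h\|^2)\ \ge\ \frac{\beta}{10K^2}\|h\|^2 .$$

This is (2.1), and Theorem 1 is proved. $\square$

### 3.2 Proof of Theorem 2

By (i), (ii) and Lemma 2, (3.2) holds at every point of $S$. By 3.1.4 it therefore suffices to prove (QGC). If (QGC) fails, there are $x_n\to a\in S$ with $d_n:=d(x_n)>0$ and $f(x_n)\le o(d_n^2)$. We claim that, along a subsequence, there are $u_n\in S$ with

$$(x_n-u_n)/d_n\to e\in C(a)\setminus T_S(a). \tag{3.4}$$

Given the claim, apply (3.1) with $u=u_n$, $h=x_n-u_n$ and $\lambda\in\Omega(u_n)$, and divide by $d_n^2$. This yields

$$\limsup_n\max_{\lambda\in\Omega(u_n)}\mathcal L_{xx}(\lambda,u_n)(e,e)\le0,$$

which contradicts (iii), since $u_n\to a$.

The proof of the claim uses only first derivatives, so we may make a $C^1$ change of coordinates. Such a change maps all the cones by its derivative at $a$, and it changes distances near $a$ by bounded factors. This only alters $K$ in (3.2) and, along a subsequence, rescales $e$.

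We thus assume that $a=0$ and that, near $0$, $S$ is a finite union of convex sets $S_j\ni0$. The cones $T_j=T_{S_j}(0)$ meet pairwise only at $0$, and their union is $T_S(0)$.

Whenever $(x_n-u_n)/d_n\to e$, we have $f_i(u_n)=f_i(x_n)-d_n\nabla f_i(0)e+o(d_n)$. Since $f_i(x_n)\le o(d_n)$, it follows that

$$\nabla f_i(0)e>0\quad\Longrightarrow\quad f_i(u_n)<0\ \text{ for large }n. \tag{3.5}$$

After passing to a subsequence, one of two cases occurs.

**(A)** *$x_n/d_n$ converges to some $e$.* Take $u_n=0$. Then $e\in C(0)$ by (3.5). We have $d(d_ne)=d_n+o(d_n)$, whereas convexity of the $S_j$ gives $d(tv)=o(t)$ as $t\downarrow0$ for every $v\in T_S(0)$. So $e\notin T_S(0)$.

**(B)** *$d_n=o(\|x_n\|)$.* Let $p_n\in S$ be nearest to $x_n$, so that $d_n=o(\|p_n\|)$. We may assume that all $p_n$ lie in $S_1$, and that the unit vectors $g_n=(x_n-p_n)/d_n$ and $h_n=p_n/\|p_n\|$ converge to $g$ and $h$. Put

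$$u_n=p_n-Md_nh_n,\qquad e=g+Mh. \tag{3.6}$$

The constant $M>0$ is chosen so large that $\|e\|>K$ and $e\notin T_j$ for $j\ne1$. This is possible because the unit vector $h\in T_1$ lies outside these closed cones. For large $n$, $u_n$ is a nonzero point of the segment $[0,p_n]\subset S_1$. Also $(x_n-u_n)/d_n\to e$.

Since $p_n$ is a nearest point in the convex set $S_1$, we have $\langle g_n,s-p_n\rangle\le0$ for all $s\in S_1$. Letting $n\to\infty$ shows that $\langle g,\cdot\rangle\le0$ on $S_1$, hence on $T_1$. Taking $s=0$ shows that $\langle g,h\rangle\ge0$, so $\langle g,e\rangle\ge1$. Thus $e\notin T_1$, and so $e\notin T_S(0)$.

Suppose that $\nabla f_i(0)e>0$ for some $i\in I(0)$, and put $y_n=\|u_n\|e/M$. For large $n$ we have $f_i(y_n)>0$, while $f_i(u_n)<0$ by (3.5). Then (3.2) gives $\|y_n\|\le K\|y_n-u_n\|$, that is,

$$\|e\|\le K\|e-Mh_n\|\to K\|g\|=K.$$

This contradicts the choice of $M$. Hence $e\in C(0)$, and (3.4) is proved. $\square$

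### 3.3 Proof of Theorem 3

Choose $t_n\downarrow0$ so fast that Lemma 1 applies to $x_n=a+t_nh$ with $\delta=1/n$. It gives $y_n\to a$ and $\lambda^n\in\Omega_{1/n}(y_n)$ with $\mathcal L(\lambda^n,x_n)\ge\beta d(x_n)^2$.

For large $n$ we have $I(y_n)\subset I(a)$, so $\lambda^n\in\Delta(a)$. Since $h\in C(a)$, this gives $\mathcal L_x(\lambda^n,a)h\le0$. Along a subsequence, $\lambda^n\to\lambda\in\Omega(a)$. By (3.1),

$$\tfrac12\mathcal L_{xx}(\lambda,a)(h,h)\ \ge\ \beta\liminf_n\big(d(x_n)/t_n\big)^2\ \ge\ \beta\operatorname{dist}^2(T_S(a),h).$$

For the last inequality, write $d(x_n)/t_n=\|h-v_n\|$ with $a+t_nv_n\in S$. The $v_n$ are bounded, and their limit points lie in $T_S(a)$. $\square$
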